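# Lightweight Resilient Distributed Parameter Estimation under Cooperative Excitation: The Worst-Case Robustness Threshold Is $(d+1)f+1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a $d$-dimensional parameter over a directed sensor network in which each normal sensor has at most $f$ Byzantine in-neighbors. The regressors are not known in advance, and possibly no sensor is sufficiently excited on its own. Call the network excited at level $r$ if, for every direction of the parameter space, it is strongly $r$-robust with respect to the sensors excited in that direction. For noise-free measurements and $r\ge(d+1)f+1$, we give a polynomial-time algorithm with which every normal sensor finds the parameter in finite time while broadcasting at most $d$ linear equations in total. For fixed $d\ge2$, $f\ge1$ and $r=(d+1)f$, we construct networks of bounded in-degree on which, for every estimator, the number of steps times the number of bits per message is exponential in the word length of the data. Hence $(d+1)f+1$ is the exact worst-case threshold for estimation at low communication cost. At this level, a variant of the algorithm is strongly consistent under sub-Gaussian noise, provided that the excitation in every direction outgrows the logarithms of time and of the regressor energy.

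## I. Introduction

In distributed parameter estimation, each sensor observes a stream of linear equations in an unknown vector and exchanges messages with its neighbors. The main benefit of cooperation is that no sensor needs informative data by itself. Without faults, it suffices that the regressors excite all directions collectively [2]–[4].

This benefit is hard to retain when some sensors are Byzantine. Yan, Li and Ishii [1] combine dynamic regressor extension and mixing (DREM) [5] with mean-subsequence reduced (MSR) filtering [6]. Their estimator is inexpensive and allows time-varying regressors. It requires, however, that the graph be strongly $(3f+1)$-robust with respect to a set of sensors each of which could identify the whole parameter alone.

Other resilient methods do combine partial information, under different restrictions. The observers of [7] use a decomposition into modes that is known to all sensors. In [8] only the measurements are attacked, and the coordinate-wise trimming of [9] needs an additional condition on the observation matrices. For finitely many hypotheses, strong $(2f+1)$-robustness with respect to the sensors that separate each pair is enough [11], but messages have one entry per hypothesis. The closest work is that of Zhu, Velasquez and Liu [10], who obtain exponential convergence for general constant matrices under redundancy conditions that force $(d+1)f+1$ in-neighbors. At every step, a sensor computes a point in an intersection of convex hulls for every set of $(d+1)f+1$ in-neighbors. They identify the high-dimensional case as an important open direction.

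These works leave open how much redundancy an inexpensive estimator needs when the excitation is only cooperative. In particular, it is unclear whether any dependence on $d$ is necessary. In vector consensus, this dependence comes from the requirement that states stay in the convex hull of the normal ones [12]. Estimation imposes no such requirement.

This paper settles the question in the worst case over networks, for regressors that are not known in advance.

1. Without noise, at level $(d+1)f+1$, Gaussian elimination gives exact estimation in finite time. Each sensor broadcasts at most $d$ equations during the entire run (Theorem 1).
2. At level $(d+1)f$, no estimator that sends binary messages is lightweight in the sense of Definition 3. This holds even with randomization, knowledge of the graph and unlimited computation (Theorems 2 and 3). If the excitation is only cooperative, then at the level $3f+1$ used in [1] the cost can be exponential in $d$, on networks whose size is exponential in $d$.
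3. With sub-Gaussian noise, level $(d+1)f+1$ still suffices under a growth condition on the excitation. The error bound has the form known for least squares [3], [22], with a constant that is exponential in the depth of the network (Theorem 4).

Our sensors exchange equations rather than estimates. The rule for accepting an equation extends certified propagation [13] from repeated values to linear consequences. It uses the chain of nested spans that underlies Tverberg's theorem for matroids [14]. The lower bound rests on a recursive attack that turns an ambiguity among $d+1$ parameter values into an ambiguity among arbitrarily many.

Sections II and III give the graph notions and the problem. Section IV contains the algorithm, the lower bound and the threshold theorem. Section V treats noise, Section VI gives an example, and Section VII concludes.

## II. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $n$ sensors. Let $\mathcal N_i^+$ be the set of in-neighbors of sensor $i$, and $n_i=|\mathcal N_i^+|$. A prime denotes transposition, and $[L]=\{1,\dots,L\}$. Given $\mathcal S\subseteq\mathcal V$ and an integer $r\ge1$, define the increasing sets
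$$
\mathcal S^0=\mathcal S,\qquad \mathcal S^{t+1}=\mathcal S\cup\{i:\ |\mathcal N_i^+\cap\mathcal S^t|\ge r\}.
$$

**Definition 1 (Strong robustness).** The graph is *strongly $r$-robust w.r.t. $\mathcal S$ with depth $h$* if $\mathcal S^h=\mathcal V$.

Such an $h$ exists exactly when every nonempty subset of $\mathcal V\setminus\mathcal S$ has a member with at least $r$ in-neighbors outside that subset. This is the definition used in [1], [7], and the equivalence is the link to bootstrap percolation in [7]. The property is preserved when $\mathcal S$ is enlarged or $r$ is decreased.

## III. Problem Formulation

At each time $k\ge0$, sensor $i$ measures $\phi_i(k)\in\mathbb R^d$ and
$$
y_i(k)=\theta'\phi_i(k),\tag{1}
$$
where $\theta\in\mathbb R^d$ is unknown. It reads the messages sent to it in the previous step, computes an estimate $\hat\theta_i(k+1)$, and transmits to its out-neighbors. An *instance* on $\mathcal G$ consists of $\theta$ and the regressor sequences of all sensors.

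### A. Attack model

An unknown set $\mathcal F$ of sensors is faulty. These sensors may collude and send arbitrary, different messages to different out-neighbors. The sensors in $\mathcal R=\mathcal V\setminus\mathcal F$ are normal. The following holds throughout, with a known integer $f\ge1$.

**Assumption 1 ($f$-local attack).** For every $i\in\mathcal R$, we have $|\mathcal N_i^+\cap\mathcal F|\le f$.

### B. Cooperative excitation

Define the Gramian of sensor $i$ and the set of sensors excited in direction $v$ by
$$
G_i(k)=\sum_{t=0}^{k-1}\phi_i(t)\phi_i(t)',\qquad \mathcal S_T(v)=\{i:\ v'G_i(T)v>0\}.
$$

**Definition 2.** An instance is *$(r,h,T)$-excited* if, for every $v\ne0$, the graph is strongly $r$-robust w.r.t. $\mathcal S_T(v)$ with depth $h$. We call $r$ the *level*.

The set $\mathcal S_T(v)$ may contain faulty sensors. In [1], one set must serve all directions. Here the set may vary with $v$, and every $G_i(T)$ may be singular.

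### C. Lightweight estimation

One real number can encode any amount of data, so we measure communication in bits. An instance has *word length $b$* if all entries of $\theta$, $\phi_i(k)$ and $y_i(k)$ are integers of absolute value less than $2^b$.

Let $B,K\ge1$. An estimator has *bandwidth $B$* if its rules, on any input, produce messages that are binary strings of length at most $B$. It *solves a class of instances by time $K$* if, for each instance in the class, each $f$-local attack and each normal sensor $i$,
$$
\Pr\big(\|\hat\theta_i(K)-\theta\|_\infty<1/2\big)\ge2/3 .
$$
The rules may depend on the graph, the sensor and the class. They may use shared randomness and unlimited memory and computation. They may not depend on the instance or on $\mathcal F$.

**Definition 3.** Fix $d$ and $f$. *Lightweight estimation is possible at level $r$* if there is a polynomial $P$ with the following property. For every digraph and all $b,h,T$, some estimator solves the $(r,h,T)$-excited instances of word length $b$ with
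$$
B,\ K\ \le\ P\big(b,\,h,\,T,\,\max_i n_i,\,\log n\big).
$$

## IV. Main Results

### A. Description of the resilient algorithm

We identify the equation $x'\phi=y$ with the vector $(\phi,y)\in\mathbb R^{d+1}$. The equations satisfied by $\theta$ are called *true*. They form a $d$-dimensional subspace $W_\theta$. Each normal sensor keeps a list $\mathcal L_i(k)$ of linearly independent equations, starting from $\mathcal L_i(0)=\varnothing$.

**Algorithm 1 (Span trimming; sensor $i$ at time $k$).**

1. Receive $\mathcal L_j(k)$ from each $j\in\mathcal N_i^+$. Use the empty list if the message is missing, has more than $d$ equations, or violates the number format in use.
2. *(Adaptation)* Let $Z=\mathcal L_i(k)\cup\{(\phi_i(k),y_i(k))\}$. Create empty bins $\mathcal B_1,\dots,\mathcal B_f$, and set $U_1=\dots=U_f=\operatorname{span}Z$.
3. *(Trimming)* Scan the in-neighbors $j$ in any order.
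   - If $\mathcal L_j(k)\subseteq U_t$ for all $t\in[f]$, *retain* $j$.
   - Otherwise, take the smallest $t$ for which this fails. *Discard* $j$ into $\mathcal B_t$, and replace $U_t$ by $U_t+\operatorname{span}\mathcal L_j(k)$.
4. *(Combination)* Extend $\mathcal L_i(k)$ to a maximal independent subset $\mathcal L_i(k+1)$ of the union of $Z$ and the retained lists.
5. Let $\hat\theta_i(k+1)$ be the minimum-norm solution of $\mathcal L_i(k+1)$, and broadcast this list.

For a faulty $j$, the symbol $\mathcal L_j(k)$ denotes the list received by $i$. Discarded sensors act as witnesses: a list is retained only if each of the $f$ bins, together with $Z$, implies it.

### B. Convergence analysis

We begin with the standard propagation argument.

**Lemma 1.** Let $\mathcal G$ be strongly $(p+f+1)$-robust w.r.t. $\mathcal S$ with depth $h$. Let $\mathcal A_0,\dots,\mathcal A_h\subseteq\mathcal R$ all contain $\mathcal S\cap\mathcal R$. Suppose that, for $t<h$, every normal sensor with at least $p+1$ in-neighbors in $\mathcal A_t$ belongs to $\mathcal A_{t+1}$. Then $\mathcal A_h=\mathcal R$.

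*Proof.* We show by induction that $\mathcal S^t\cap\mathcal R\subseteq\mathcal A_t$. This holds for $t=0$. A normal sensor in $\mathcal S^{t+1}\setminus\mathcal S$ has at least $p+f+1$ in-neighbors in $\mathcal S^t$. At least $p+1$ of them are normal and hence lie in $\mathcal A_t$. ∎

The next lemma shows that trimming is safe and loses few normal in-neighbors.

**Lemma 2.** Under (1) and Algorithm 1, the following hold for each $i\in\mathcal R$ and each time $k$.

1. All equations in $\mathcal L_i(k)$ are true. In particular, $|\mathcal L_i(k)|\le d$.
2. Sensor $i$ discards at most $f\,(d-\operatorname{rank}G_i(k+1))$ normal in-neighbors.
3. It discards at most $f$ normal in-neighbors whose lists have $d$ equations.

*Proof.* We prove 1) by induction on $k$. By the induction hypothesis, $Z$ and the lists of all normal in-neighbors lie in $W_\theta$. Suppose that a faulty $j$ is retained. Then at most $f-1$ faulty sensors are discarded, so some bin $\mathcal B_t$ receives none. For this bin, $\mathcal L_j(k)\subseteq U_t\subseteq W_\theta$. Hence $\mathcal L_i(k+1)\subseteq W_\theta$.

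For 2), note that $\operatorname{span}Z$ contains all measurements of sensor $i$ up to time $k$. Thus $\dim(U_t\cap W_\theta)$ is initially at least $\operatorname{rank}G_i(k+1)$. This dimension never decreases during the scan and never exceeds $d$. It increases whenever a normal sensor enters $\mathcal B_t$, because that sensor brings a true equation outside $U_t$. Summing over the bins gives 2).

Once a normal sensor with $d$ equations enters $\mathcal B_t$, we have $W_\theta\subseteq U_t$. No other normal sensor enters that bin afterwards, which gives 3). ∎

**Theorem 1.** Consider (1) under Assumption 1. Algorithm 1 gives $\hat\theta_i(k)=\theta$ for all $i\in\mathcal R$ and $k\ge T+h$ in each of the following cases.

1. The instance is $((d+1)f+1,h,T)$-excited.
2. For some integer $0\le g\le d$, the instance is $((g+1)f+1,h,T)$-excited and $\operatorname{rank}G_i(T)\ge d-g$ for all $i\in\mathcal R$.
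3. The graph is strongly $(2f+1)$-robust with depth $h$ w.r.t. $\{i:G_i(T)\succ0\}$.

*Proof.* Case 1) is case 2) with $g=d$. For case 2), fix $v\ne0$. Let $\mathcal A_t$ be the set of normal sensors $i$ for which $\mathcal L_i(T+t)$ contains an equation with $\phi'v\ne0$. The span of a sensor's list contains its past measurements, so $\mathcal S_T(v)\cap\mathcal R\subseteq\mathcal A_t$.

By Lemma 2, a normal sensor with $gf+1$ in-neighbors in $\mathcal A_t$ retains one of them at time $T+t$. Its new list spans the retained one, so the sensor belongs to $\mathcal A_{t+1}$. Lemma 1 with $p=gf$ gives $\mathcal A_h=\mathcal R$.

Since $v$ was arbitrary, the regressors in $\mathcal L_i(T+h)$ span $\mathbb R^d$ for every normal $i$. These equations are true and are never removed, so $\theta$ is the unique solution from then on.

For case 3), let $\mathcal A_t=\{i\in\mathcal R:|\mathcal L_i(T+t)|=d\}$. Apply Lemma 1 with $p=f$, using statement 3) of Lemma 2. ∎

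With each $U_t$ kept in echelon form, a step takes $O((n_i+1)fd^3)$ arithmetic operations. Lists only grow, so it is enough to broadcast the new equations. A normal sensor then broadcasts at most $d$ equations in the whole run, and it knows that its estimate is exact once it holds $d$ of them. Equations are relayed unchanged. Hence, for word length $b$,
$$
B=d(d+1)(b+1),\qquad K=T+h.\tag{2}
$$

**Remark 1.** Case 3) covers the setting of [1] with $2f+1$ in place of $3f+1$, as certified propagation [13] would. In general, the algorithm need not extract all the linear information that survives corruption. Computing that information for a given measurement matrix is NP-hard [15].

### C. A lower bound for all estimators

Fix integers $2\le m\le d$ and $L\ge m$. The case $m=d$ gives the threshold, and smaller $m$ gives stronger bounds at lower levels. Set
$$
\begin{aligned}
&r=(m+1)f,\qquad q=2m-2,\qquad s=d-m+1,\qquad N=\big\lceil(64L^{2m})^{1/s}\big\rceil,\\
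&h=\lfloor2(m+1)\ln L\rfloor+2,\qquad b=\Big\lceil m(7+\log_2m)+\tfrac{2m^2}{s}\log_2L\Big\rceil .
\end{aligned}\tag{3}
$$
Then $N\ge2$ and $(mN)^m\le2^b$.

*The graph.* Build a tree whose nodes are labeled by subsets of $[L]$. The root has label $[L]$, and a node whose label has $m$ elements is a leaf. If a label $I$ has more than $m$ elements, split it into $m+1$ parts whose sizes differ by at most one. For each part $Q$, give the node $f$ children with label $I\setminus Q$.

Every non-leaf has $r$ children, and
$$
m\le|I\setminus Q|\le|I|-\Big\lfloor\frac{|I|}{m+1}\Big\rfloor\le\Big(1-\frac1{2(m+1)}\Big)|I|.
$$
The height of the tree is therefore at most $h-2$.

The digraph $\mathcal G_L$ consists of $q$ *groups*, each made of $r$ copies of this tree, and $r$ further sensors called *hubs*. There is an edge from each child to its parent, from each root to each hub, and from each hub to each tree sensor. All in-degrees are at most $qr$, and $n\le r+2qr^{h-1}\le r^{h+1}$.

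*The data.* Give each group $a\in[q]$ points $x^a_1,\dots,x^a_L\in[N]^d$. For an $m$-subset $I\subseteq[L]$, let $A^a_I$ be the affine hull of $\{x^a_l:l\in I\}$, and let $D^a_I$ be its direction space. A leaf of group $a$ with label $I$ is assigned $d$ equations with solution set $A^a_I$, one per time step and repeated periodically. All other sensors are assigned $\phi=0$ and $y=0$.

These equations are chosen as follows. Let $\nu=\dim D^a_I\le m-1$. Form a $\nu\times d$ matrix of independent differences of the points, and choose $\nu$ independent columns. For each remaining column, Cramer's rule gives a kernel vector supported on these $\nu+1$ columns, whose entries are signed $\nu\times\nu$ minors. (For $\nu=0$, these are the unit vectors.) The resulting $d-\nu$ integer vectors span $(D^a_I)^\perp$. Use them as regressors, padded with zero vectors. Their entries are at most $\nu!N^\nu$ in absolute value, and
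$$
|x'\phi|\le(\nu+1)!\,N^{\nu+1}\le m!\,N^m<2^b\qquad\text{for all }x\in[N]^d.\tag{4}
$$

Call the points *generic* if $D^1_{I_1}\cap\dots\cap D^q_{I_q}=\{0\}$ for all $m$-subsets $I_1,\dots,I_q$ of $[L]$.

**Lemma 3.** Suppose that the points are generic and that $x^1_l=\dots=x^q_l=\theta$ for some $l$. Let all sensors of $\mathcal G_L$ run an estimator on their assigned data. This is a run on an $(r,h,d)$-excited instance with parameter $\theta$ and word length $b$, under an $f$-local attack in which the hubs are normal.

*Proof.* Let $\mathcal F$ consist of the tree sensors whose labels do not contain $l$. All roots and hubs are normal, so hubs and leaves have no faulty in-neighbors. At a normal non-leaf, exactly one part of the label contains $l$, so exactly $f$ children are faulty. Thus Assumption 1 holds.

For a normal leaf we have $\theta\in A^a_I$, so its data satisfy (1). The zero data satisfy (1) as well. Faulty sensors run the estimator on their assigned outputs in place of the true ones, which is an admissible attack. The word length follows from (4).

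Let $v\ne0$. By genericity, some group $a$ has $v\notin D^a_I$ for all $m$-subsets $I$. All its leaves then belong to $\mathcal S=\mathcal S_d(v)$. Each non-leaf has $r$ children, so the $r$ roots of this group lie in $\mathcal S^{h-2}$. Hence the $r$ hubs lie in $\mathcal S^{h-1}$, and $\mathcal S^h=\mathcal V$. ∎

The data of one group are thus compatible with each of its $L$ points, and the hubs must find the point common to all groups. We next show that genericity is typical.

**Lemma 4.** Fix $l\in[L]$ and $\theta\in[N]^d$. Let $x^a_l=\theta$ for all $a$, and let all other points be independent and uniform on $[N]^d$. Then the points are generic with probability at least $7/8$.

*Proof.* Fix $v\ne0$, a group $a$ and an $m$-subset $I$. List the corresponding points as $\xi_1,\dots,\xi_m$, with $x^a_l$ first if $l\in I$. Suppose that $v=\sum_{t\ge2}c_t(\xi_t-\xi_1)$, and let $t$ be the last index with $c_t\ne0$. Then
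$$
\xi_t\in\xi_1+\operatorname{span}\{v,\ \xi_2-\xi_1,\dots,\xi_{t-1}-\xi_1\}.
$$
This affine space has dimension at most $t-1$. It projects injectively onto some $t-1$ coordinates, so it contains at most $N^{t-1}$ grid points. Therefore
$$
\Pr(v\in D^a_I)\le\sum_{t=2}^mN^{t-1-d}\le2N^{-s}=:\rho.\tag{5}
$$

Now fix $I_1,\dots,I_q$ and put $Y_a=D^1_{I_1}\cap\dots\cap D^a_{I_a}$. Call $a\in\{2,\dots,q\}$ *idle* if $Y_a=Y_{a-1}\ne\{0\}$. Given the points of the earlier groups, $a$ is idle with probability at most $\rho$. Indeed, if $Y_{a-1}\neq\{0\}$, apply (5) to a nonzero vector of $Y_{a-1}$.

Suppose that $Y_q\ne\{0\}$. Since $\dim Y_1\le m-1$, the dimension drops at most $m-2$ times. At least $m-1$ of the $2m-3$ indices are then idle, so
$$
\Pr(Y_q\ne\{0\})\le\binom{2m-3}{m-1}\rho^{m-1}\le(4\rho)^{m-1}.
$$
There are at most $L^{mq}=L^{2m(m-1)}$ choices of $I_1,\dots,I_q$. Genericity therefore fails with probability at most $(8L^{2m}N^{-s})^{m-1}\le1/8$. ∎

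We use one result from communication complexity. In *promise set disjointness*, player $a\in[q]$ privately holds a set $X_a\subseteq[L]$. Either the sets are pairwise disjoint, or there is an $l^*$ with $X_a\cap X_{a'}=\{l^*\}$ for all $a\ne a'$. The players must decide which case holds by writing on a common blackboard.

**Lemma 5 ([16], [17]).** There is an absolute constant $c_0>0$ such that every randomized protocol for this problem with error at most $1/3$ writes at least $c_0L/q$ bits in the worst case.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $f\ge1$, $2\le m\le d$ and $L\ge m$, and let $r,h,b$ be given by (3). Suppose that an estimator of bandwidth $B$ solves the $(r,h,d)$-excited instances of word length $b$ on $\mathcal G_L$ by time $K$. Then
$$
BK\ge\frac{c\,L}{(mr)^2}.
$$

*Proof.* We turn the estimator into a protocol for promise set disjointness. The players draw shared independent uniform points $u_1,\dots,u_L\in[N]^d$. Player $a$ sets $x^a_l=u_l$ for $l\in X_a$, and draws each remaining $x^a_l$ independently and uniformly. The random bits of the estimator are shared and independent of all these points.

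Player $a$ simulates the sensors of group $a$ on their assigned data, and every player simulates all hubs. This requires writing only the messages from roots to hubs on the blackboard. There are $qr^2$ such messages per step, and each can be encoded in $B+1$ bits.

After $K$ steps, all players know the estimate $\hat\theta$ of the first hub. They take the smallest $l$ with $\|u_l-\hat\theta\|_\infty<1/2$, if one exists. Players 1 and 2 each write whether their set contains $l$. The answer is "intersecting" if both do, and "disjoint" in all other cases.

For disjoint sets, the answer is always correct. Suppose that the sets share $l^*$, and put $\theta=u_{l^*}$. Every other $u_l$ is used by at most one player, so Lemma 4 applies conditionally on $\theta$. Moreover, the probability that $u_l=\theta$ for some $l\ne l^*$ is at most $LN^{-d}\le1/64$. For generic points, Lemma 3 shows that $\|\hat\theta-\theta\|_\infty<1/2$ with probability at least $2/3$. Hence the answer is correct with probability at least
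$$
\Big(1-\frac18-\frac1{64}\Big)\cdot\frac23>\frac12 .
$$

Run the protocol twice independently, and answer "intersecting" if either run does. The error is below $1/4$, and the cost is at most $2(qr^2(B+1)K+2)\le5qr^2BK$ bits. By Newman's argument [18], shared randomness can be replaced by private randomness, with error at most $1/3$, for $C\log(qL)$ additional bits. Here $C$ is an absolute constant. Lemma 5 gives
$$
5qr^2BK+C\log(qL)\ge c_0L/q .
$$
If $L\ge C'q^2$ for a sufficiently large absolute constant $C'$, the logarithmic term is at most half of the right-hand side. The claim then follows from $q\le2m$. If $L<C'q^2$, the claim follows from $BK\ge1$ for small enough $c$. ∎

### D. The threshold

The two bounds meet, which gives the main result.

**Theorem 3.** Let $d,f,r\ge1$. For the model (1) under $f$-local attacks, lightweight estimation in the sense of Definition 3 is possible at level $r$ if and only if
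$$
r\ge(d+1)f+1 .
$$

*Proof.* Sufficiency follows from Theorem 1 and (2). Lowering the level enlarges the class of instances, so it remains to rule out $r=(d+1)f$.

For $d\ge2$, apply Theorem 2 with $m=d$ and let $L\to\infty$. The in-degrees and $T=d$ stay bounded, while $b$, $h$ and $\log n$ are $O(\log L)$. A lightweight estimator would have $BK=(\log L)^{O(1)}$. This contradicts $BK=\Omega(L)$.

For $d=1$, take $2f$ sensors with regressor $1$, all transmitting to one further sensor with regressor $0$. The instance is $(2f,1,1)$-excited. Let $f$ of the senders run the estimator on output $0$ and the other $f$ on output $1$. This run is admissible both for $\theta=0$ and for $\theta=1$. The two success events of the receiver are disjoint, so they cannot both have probability at least $2/3$. ∎

For fixed $d\ge2$ and $f$, the bound on these networks is $BK=2^{\Omega(b)}$, which is also at least a positive power of $n$. With one more unit of robustness and the same $b$, $h$ and $T$, equation (2) gives $BK=O(b^2)$.

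**Remark 2 (The level $3f+1$).** Let $d\ge4$, $m=3$ and $L=2^{d-2}$. Then $r=4f\ge3f+1$, $b=44$, $h=O(d)$, and all in-degrees are at most $16f$. Theorem 2 gives $BK=\Omega(2^d/f^2)$, on a network with exponentially many sensors. Thus the individually excited sensors of [1] cannot be replaced by cooperatively excited ones at a cost polynomial in $d$, $h$, $b$ and the in-degree.

**Remark 3 (Sensors with their own data).** The lower bound does not depend on having sensors with zero regressors. Fix $1\le g\le d$, and restrict Definition 3 to instances with $\operatorname{rank}G_i(T)\ge d-g$ for all $i$. The threshold is then exactly $(g+1)f+1$.

Sufficiency is case 2) of Theorem 1. For necessity, take the instances above in dimension $g$ and append $d-g$ zero entries to $\theta$ and to the regressors. Let every sensor measure the new entries directly in $d-g$ initial steps. A direction with a nonzero new entry now excites all sensors, and the other directions excite the same sensors as before. The added data are fixed and known to all players, so the proofs are unchanged.

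**Remark 4 (Cost versus identifiability).** At every level $r\ge2f+1$, the parameter can be found by treating each of the fewer than $2^{(b+1)d}$ candidates separately, following the principle of [11]. A sensor rejects a candidate if its own data contradict it or if $f+1$ in-neighbors have rejected it. No normal sensor rejects $\theta$, and Lemma 1 with $p=f$ shows that all other candidates are rejected. For $2f+1\le r\le(d+1)f$, the obstacle is therefore communication and not a lack of information.

## V. Noisy Measurements

Exact span tests are not meaningful with noise. We now replace (1) by
$$
y_i(k)=\theta'\phi_i(k)+w_i(k),\tag{6}
$$
and allow real-valued messages.

**Assumption 2.** There are a filtration $(\mathcal H_k)$ and a known $\sigma>0$ such that, for each $i\in\mathcal R$, $\phi_i(k)$ is $\mathcal H_k$-measurable, $w_i(k)$ is $\mathcal H_{k+1}$-measurable, and $\mathbb E[e^{\tau w_i(k)}\mid\mathcal H_k]\le e^{\tau^2\sigma^2/2}$ for all $\tau\in\mathbb R$.

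**Assumption 3.** There are an integer $h$ and a possibly random sequence $\lambda(k)$ for which the following hold almost surely. First, $\lambda(k)\to\infty$. Second, for every $k$ and every unit vector $v$, the graph is strongly $((d+1)f+1)$-robust with depth $h$ w.r.t. $\{i:v'G_i(k)v\ge\lambda(k)\}$.

The regressors may be generated by feedback, and the noises of different sensors may be correlated.

### A. Description of the algorithm

The *residual* of an equation $(\phi,y)$ is $|y-\theta'\phi|$. The sensors scale their equations with the aim of keeping residuals at most one. Let $\mathcal M_i(k)$ consist of the $d$ rows of
$$
\frac{(I_d+G_i(k))^{-1/2}}{\beta_i(k)}\Big[\,G_i(k)\quad\sum_{t<k}\phi_i(t)y_i(t)\Big],
\qquad
\beta_i(k)^2=\sigma^2\ln\!\big((k+2)^2\det(I_d+G_i(k))\big).
$$

A *spanner* of a finite set $Z$ of equations is a subset with linearly independent regressors, such that every regressor in $Z$ is a combination of them with coefficients in $[-2,2]$. This is the $2$-approximate barycentric spanner of Awerbuch and Kleinberg [19]. It exists and can be found with a number of arithmetic operations polynomial in $d$ and $|Z|$, by approximately maximizing a determinant. As in DREM, the determinant is that of stacked regressors, but here they come from different sensors. Removing several extreme subsets in succession resembles the peeling used for shape fitting with outliers [20].

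**Algorithm 2 (Determinant trimming; sensor $i$ at time $k$).**

1. Receive the lists $\mathcal L_j(k)$ as in Algorithm 1, and set $\mathcal J=\mathcal N_i^+$.
2. For $t=1,\dots,f$:
   - Let $Z_t$ be the collection of equations sent by the members of $\mathcal J$. Compute a spanner of $Z_t$ and the minimum-norm solution $x_t$ of its equations. Let $\mathcal B_t$ be the set of senders of these equations.
   - If some equation in $Z_t$ has $|y-x_t'\phi|>2d+1$, add to $\mathcal B_t$ the sender of one equation that maximizes this quantity.
   - Discard $\mathcal B_t$ from $\mathcal J$.
3. Divide the equations of the retained sensors $j\in\mathcal J$ by $8d+2$. Let $\mathcal L_i(k+1)$ be a spanner of these equations together with $\mathcal M_i(k+1)$.
4. Let $\hat\theta_i(k+1)$ be the minimum-norm solution of $\mathcal L_i(k+1)$, and broadcast this list.

A step needs $f+1$ spanners and one matrix square root. Each message contains at most $d(d+1)$ real numbers.

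### B. Convergence analysis

**Lemma 6.** Let $i\in\mathcal R$. Suppose that all equations it receives from normal in-neighbors have residual at most $\varepsilon$, where $\varepsilon\ge1$. Then all equations of retained sensors have residual at most $(4d+1)\varepsilon$ before scaling. If $\varepsilon=1$, at most $df$ normal in-neighbors are discarded.

*Proof.* Consider a set $\mathcal B_t$ with no faulty member. Every equation of its spanner satisfies $|(x_t-\theta)'\phi|=|y-\theta'\phi|\le\varepsilon$. Hence
$$
|(x_t-\theta)'\phi|\le2d\varepsilon\qquad\text{for all }(\phi,y)\in Z_t.\tag{7}
$$
In particular, $|y-x_t'\phi|\le(2d+1)\varepsilon$ for all equations in $Z_t$ with a normal sender. The maximum of $|y-x_t'\phi|$ over $Z_t$ is either at most $2d+1$ or attained by a member of $\mathcal B_t$. In both cases,
$$
|y-x_t'\phi|\le(2d+1)\varepsilon\qquad\text{for all }(\phi,y)\in Z_t.\tag{8}
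$$
By (7) and (8), all residuals in $Z_t$ are at most $(4d+1)\varepsilon$.

If a faulty sensor is retained, one of the $f$ disjoint sets $\mathcal B_t$ has no faulty member. The equations of the retained sensor belong to the corresponding $Z_t$. This proves the first claim.

Now let $\varepsilon=1$. If $\mathcal B_t$ has no faulty member, (8) shows that no extra sender was added, so $|\mathcal B_t|\le d$. Otherwise $|\mathcal B_t|\le d+1$ and at least one member is faulty. Either way, $\mathcal B_t$ has at most $d$ normal members. ∎

**Lemma 7.** Under Assumptions 1 and 2, there is almost surely a time $k_0$ from which on all equations in the lists of normal sensors have residual at most one.

*Proof.* Let $\zeta_i(k)=(I_d+G_i(k))^{-1/2}\sum_{t<k}\phi_i(t)w_i(t)$. The residuals in $\mathcal M_i(k)$ are the absolute values of the entries of $\zeta_i(k)/\beta_i(k)$. By the self-normalized martingale bound [21, Theorem 1], for each $\delta>0$, with probability at least $1-\delta$,
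$$
\|\zeta_i(k)\|_2^2\le\sigma^2\ln\!\big(\delta^{-2}\det(I_d+G_i(k))\big)\qquad\text{for all }k.
$$
The right-hand side is at most $\beta_i(k)^2$ once $k+2\ge1/\delta$. Since $\delta$ is arbitrary and $\mathcal R$ is finite, almost surely the residuals in all $\mathcal M_i(k)$, $i\in\mathcal R$, are eventually at most one.

Let $\varepsilon(k)<\infty$ be the largest residual in the lists of normal sensors at time $k$. For all large $k$, Lemma 6 and the scaling in step 3 give $\varepsilon(k+1)\le\max\{1,\varepsilon(k)/2\}$. The claim follows. ∎

**Theorem 4.** Consider (6) under Assumptions 1–3. Let $\Gamma=4d(4d+1)$ and $\Lambda(k)=k+2+\max_{i\in\mathcal R}\operatorname{tr}G_i(k)$. Under Algorithm 2, almost surely, for all sufficiently large $k$ and all $i\in\mathcal R$,
$$
\|\hat\theta_i(k+h)-\theta\|_2\le5\sigma d^2\,\Gamma^h\sqrt{\frac{\ln\Lambda(k+h)}{\lambda(k)}} .
$$
In particular, all normal estimates converge to $\theta$ almost surely if $\ln\Lambda(k+h)=o(\lambda(k))$ almost surely.

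*Proof.* Define $\pi_{i,k}(v)=\max\{|\phi'v|:(\phi,y)\in\mathcal L_i(k)\}$, with value zero for an empty list. Every equation in the collection from which $\mathcal L_i(k)$ was selected satisfies $|\phi'v|\le2d\,\pi_{i,k}(v)$. Hence, if $i$ retains a normal sensor $j$ at time $k$,
$$
\pi_{i,k+1}(v)\ge\pi_{j,k}(v)/\Gamma.\tag{9}
$$
Apply the same observation to $\mathcal M_i(k)$, and use $G(I_d+G)^{-1}G\succeq G-I_d$ for $G\succeq0$. For a unit vector $v$ with $v'G_i(k)v\ge1$, this gives
$$
\pi_{i,k}(v)\ge\frac{\sqrt{v'G_i(k)v-1}}{2d^{3/2}\beta_i(k)}.\tag{10}
$$
Also, $\beta_i(k)^2\le(d+2)\sigma^2\ln\Lambda(k)\le3d\sigma^2\ln\Lambda(k)$.

Fix $k\ge k_0$ with $\lambda(k)\ge2$, and a unit vector $v$. For $0\le t\le h$, put
$$
\mu=\frac1{5\sigma d^2}\sqrt{\frac{\lambda(k)}{\ln\Lambda(k+h)}},\qquad
\mathcal A_t=\{i\in\mathcal R:\ \pi_{i,k+t}(v)\ge\Gamma^{-t}\mu\}.
$$
Since $G_i$ and $\Lambda$ are nondecreasing and $2\sqrt6<5$, inequality (10) shows that every $\mathcal A_t$ contains the normal sensors with $v'G_i(k)v\ge\lambda(k)$. By Lemmas 6 and 7, a normal sensor with $df+1$ in-neighbors in $\mathcal A_t$ retains one of them at time $k+t$. By (9), it belongs to $\mathcal A_{t+1}$. Lemma 1 with $p=df$ gives $\mathcal A_h=\mathcal R$.

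By homogeneity, $\pi_{i,k+h}(v)\ge\Gamma^{-h}\mu\|v\|_2$ for all $v\in\mathbb R^d$ and $i\in\mathcal R$. Take $v=\hat\theta_i(k+h)-\theta$. The estimate solves the equations in $\mathcal L_i(k+h)$, so $\pi_{i,k+h}(v)$ is their largest residual, which is at most one. Thus $\|v\|_2\le\Gamma^h/\mu$. ∎

For bounded regressors and linearly growing $\lambda(k)$, the error is $O(\sqrt{\ln k/k})$. The sensors need not know $h$, $\lambda(k)$ or any bound on $\theta$.

## VI. Numerical Example

The following example can be checked by hand. Let $d=2$, $f=1$ and $\theta=[2\ \ {-1}]'$, and take the complete digraph on six sensors with constant data:

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\phi_i'$ | $(1,0)$ | $(0,1)$ | $(1,1)$ | $(1,-1)$ | $(1,2)$ | $(0,0)$ |
| $y_i$ | $2$ | $-1$ | $1$ | $3$ | $0$ | $0$ |

Every DREM determinant is zero, so the adaptation step of [1] never acts. However, each $v\ne0$ is orthogonal to at most one of the first five regressors. The instance is therefore $(4,1,1)$-excited, and Theorem 1 gives exact estimates at time 2.

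Let sensor 1 be faulty and report the output $0$. If sensor 6 scans in the order $1,\dots,5$, it discards sensors 1, 2 and 3, after which $U_1=\mathbb R^3$. It retains sensors 4 and 5, whose equations determine $\theta$. If sensor 1 is scanned last, sensors 2 and 3 give $U_1=W_\theta$. Sensors 4 and 5 are again retained, and sensor 1 is discarded.

Suppose instead that sensor 6 hears only the first $(d+1)f=3$ sensors. Their reported lines form a triangle with vertices $(0,-1)$, $(0,1)$ and $(2,-1)$. Each vertex is explained by a single faulty sensor, and no nontrivial linear equation holds at all three. This is the tree of Section IV-C with $m=2$ and $L=3$.

## VII. Conclusion

For $f$-local attacks and regressors that are not known in advance, $(d+1)f+1$ is the exact worst-case level of cooperative excitation at which lightweight estimation becomes possible. The same level gives strong consistency under sub-Gaussian noise when the excitation grows faster than the logarithms of time and of the regressor energy.

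Particular networks may need less redundancy. The lower bound also does not cover regressors known at design time, or a bound on the total number of faulty sensors. These cases remain open, as does the question whether the factor $\Gamma^h$ in Theorem 4 can be removed at polynomial cost.
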